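# Partitioning Bounded Degree Graphs into $k$ Expanders with Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to partition a graph into at most $k$ clusters so that no cluster has a sparse cut inside it. Guillory and Bilmes showed that the sparsest such cut controls the error of labeling a graph cluster by cluster, and they asked for an algorithm which maximizes it. The natural obstruction is a family of $k+1$ disjoint sets of small expansion. We show that on bounded degree graphs this is the only obstruction, up to logarithmic factors which do not depend on the size of the graph. If a graph of degree $\Delta$ has no $k+1$ disjoint sets of expansion below $\rho$, then it has a partition into at most $k$ induced subgraphs of expansion $\Omega\big(\rho/(\Delta\log(2\Delta/\rho)\log 2k)\big)$. The previous bound lost a factor of $k^2$, and the factor $\Delta\log k$ is necessary. For every weighted graph we obtain an approximation ratio of $\min(k,\Delta)\operatorname{polylog} n$ with no extra clusters. Unless P = NP, the exponent of $\min(k,\Delta)$ cannot be lowered.

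## 1 Introduction

We consider predicting binary labels $y\in\{0,1\}^n$ on a graph with vertex set $V=[n]$ and symmetric nonnegative weights $W$. We scale the weights so that every edge has weight at least 1, and we write $\Delta$ for the largest weighted degree. Let $\Gamma(A,B)\triangleq\sum_{i\in A,j\in B}W_{i,j}$ and $\Gamma(A)\triangleq\Gamma(A,V\setminus A)$.

A simple way to spend a budget of $k<n$ labels is to form $k$ clusters, request one label in each, and copy it to the rest of the cluster. Guillory and Bilmes [2009] bound the error of labeling by cluster majorities in terms of the normalized cut values

$$\phi(S)\triangleq\min_{\emptyset\ne T\subsetneq S}\frac{\Gamma(T,S\setminus T)}{\min(|T|,|S\setminus T|)},$$

where $\phi(S)=\infty$ for a single vertex. Their bound is proportional to $\frac1\phi\sum_{i,j}W_{i,j}|y_i-y_j|$, where $\phi$ is the minimum of $\phi(S)$ over the clusters. Clustering was the most successful of the methods they proposed, but they had to use general purpose heuristics for it. They left open the problem of maximizing $\phi$, even approximately.

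Write $\Phi_k$ for the largest $\phi$ over partitions into at most $k$ clusters. It is bounded above by the higher order Cheeger constant

$$\rho\triangleq\min_{T_0,\dots,T_k}\ \max_i\frac{\Gamma(T_i)}{|T_i|},$$

where the minimum is over $k+1$ disjoint nonempty sets. Oveis Gharan and Trevisan [2014], working with conductance, prove a converse which loses a factor of $k^2$. The difficulty is that the clusters must cover every vertex, and that a cluster cannot borrow vertices from another cluster to connect its own parts.

Our main result (Theorem 2) is that, for an absolute constant $C$,

$$\frac{\rho}{C\,\Delta\log(2\Delta/\rho)\,\log 2k}\ \le\ \Phi_k\ \le\ \rho .$$

For fixed $\Delta$ and $\rho$ this improves the guarantee from $1/k^2$ to $1/\log k$. We give examples showing that the factor $\Delta\log k$ is needed. We do not show that the factor $\log(2\Delta/\rho)$ is needed.

The proof is constructive. Together with a simpler method for graphs of large degree, it approximates $\Phi_k$ within $O(\min(k,\Delta)\log^{5/2}n)$. We also show that a ratio of $k-\epsilon$ or $\Delta^{1-\epsilon}$ is NP-hard to achieve. These results answer the question of Guillory and Bilmes up to lower order factors.

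## 2 General Clustering Bound

We begin with results which hold for any degree. Call $r(T)\triangleq\Gamma(T)/|T|$ the *ratio* of $T$. Following Guillory and Bilmes [2009], let

$$\Psi(A)\triangleq\min_{\emptyset\neq T\subseteq V\setminus A} r(T),$$

with $\Psi(V)=\infty$. They show that a minimizing $T$ can be computed in polynomial time.

**Lemma 1.** *$\Phi_k\le\rho$, and $\Psi(L)\le\rho$ whenever $|L|\le k$.*

*Proof.* Take $k+1$ disjoint sets of ratio at most $\rho$. One of them misses $L$. Given at most $k$ clusters $S_l$, one of the sets, $T$, contains at most half of every cluster. Then $\Gamma(T)\ge\sum_l\Gamma(T\cap S_l,S_l\setminus T)\ge\phi|T|$. $\square$

We assume $\rho>0$, since otherwise the graph has more than $k$ components and $\Phi_k=0$. It follows that $1/n\le\rho\le\Delta$.

Our methods use a *cut routine with loss* $\beta\ge1$. Given a set $B$ and $\delta>0$, the routine either returns a cut of $B$ with normalized value at most $\delta$, or certifies that $\phi(B)\ge\delta/\beta$. Exhaustive search has $\beta=1$. The polynomial time sparsest cut algorithm of Arora et al. [2009] has $\beta=O(\sqrt{\log n})$. Throughout, $D\triangleq\lceil\log_2(k+1)\rceil$.

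Call a set *tight* if none of its nonempty subsets has smaller ratio. We can *trim* any nonempty $B$ to a tight subset of no larger ratio by computing $\Psi(V\setminus B)$. The first step is to find a tight, well connected *core* for each cluster.

**Lemma 2.** *Let $0<\tau\le\rho$. In polynomial time, using the cut routine, we can find at most $k$ disjoint cores $A_l$ whose union $A$ has $\Psi(A)\ge\tau/2$, and such that every $T\subseteq A_l$ with $|T|\le|A_l|/2$ satisfies*

$$\tau|T|\le4\beta D\,\Gamma(T,A_l\setminus T),\qquad \Gamma(T,V\setminus A_l)\le5\beta D\,\Gamma(T,A_l\setminus T).\tag{1}$$

*Proof.* Let $\delta=\tau/(4D)$. Suppose a tight set $B$ has a cut $B_1,B_2$ of normalized value at most $\delta$. Since $\Gamma(B_2)\ge r(B)|B_2|$,

$$\Gamma(B_1)=\Gamma(B)-\Gamma(B_2)+2\Gamma(B_1,B_2)\le(r(B)+2\delta)|B_1|,$$

and the same holds for $B_2$.

Start with $A=\emptyset$. While $\Psi(A)<\tau/2$, take a minimizing set, which is tight. Split it with the cut routine, trim both sides, and continue recursively for at most $D$ levels. Every set produced has ratio below $\tau/2+2D\delta=\tau$. If every call returned a cut, we would have $2^D\ge k+1$ disjoint sets of ratio below $\rho$, which is impossible. So some set is certified. Make this set a core and add it to $A$. The cores are disjoint and have ratio below $\rho$, so there are at most $k$ of them.

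The certificate $\phi(A_l)\ge\delta/\beta$ is the first inequality in (1). For the second, tightness gives

$$\Gamma(T,V\setminus A_l)=\Gamma(A_l)-\Gamma(A_l\setminus T)+\Gamma(T,A_l\setminus T)\le\tau|T|+\Gamma(T,A_l\setminus T).\qquad\square$$

It remains to distribute $R\triangleq V\setminus A$ among the cores. A local search rule of Oveis Gharan and Trevisan [2014] does this at the cost of a factor $k$.

**Theorem 1.** *Let $0<\tau\le\rho$. In polynomial time, using the cut routine, we can find a partition into at most $k$ clusters with $\phi\ge\tau/(24\beta Dk)$.*

*Proof.* First lower every weight above $\tau n$ to $\tau n$. This creates no new set of ratio below $\tau$ and cannot increase $\phi$. Apply Lemma 2 and extend the cores arbitrarily to a partition with $S_l\supseteq A_l$.

Suppose some $T\subseteq S_l\setminus A_l$ has $\Gamma(T,S_l\setminus T)<\tau|T|/(4k)$. We can find such a set by computing $\Psi(A_l)$ in the graph induced on $S_l$. Since $\Gamma(T)\ge\tau|T|/2$, the weight from $T$ to the rest of its cluster is less than $\Gamma(T)/(2k)$, and the weight to some other cluster is at least $\Gamma(T)/k$. Moving $T$ there lowers the weight between clusters by at least $\tau/(4k)$. The process therefore stops after $O(kn^3)$ moves.

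Now take a cut of $S_l$ with weight $c$. Let $T$ be a side containing at most half of $A_l$, and put $T_1=T\cap A_l$ and $T_2=T\setminus A_l$. By (1), $\tau|T_1|\le4\beta Dc$ and

$$\frac{\tau|T_2|}{4k}\le\Gamma(T_2,S_l\setminus T)+\Gamma(T_1,V\setminus A_l)\le5\beta Dc.$$

Hence $\tau|T|\le24\beta Dkc$. $\square$

The factor $k$ appears because a set may be attached evenly to all $k$ clusters. When the degree is small, a single vertex cannot be attached in this way. A large set still can, so we have to divide such sets rather than move them whole.

## 3 Graph Contraction Algorithm

In this section we contract $R$ into small connected blocks which form a binary forest. Assume $R\ne\emptyset$. Let $G'$ be the graph induced on $R$ together with one new vertex, called a *port*, for each edge between $R$ and $A$. A port is adjacent only to the endpoint of its edge in $R$.

**Lemma 3.** *Suppose $\Psi(A)\ge\tau/2$ with $0<\tau\le\Delta$. In expected polynomial time we can partition $G'$ into connected blocks of at most $N=\Theta\big(\frac\Delta\tau\log\frac{2\Delta}\tau\big)$ vertices and arrange the blocks in a rooted forest such that*

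1. *each leaf contains exactly one port, and*
2. *each other block contains no port, has exactly two children, and is adjacent in $G'$ to both.*

We use the following form of the local lemma [Moser and Tardos, 2010]. Let finitely many bad events be determined by independent variables. Suppose that for each bad event $E$, the bad events sharing a variable with $E$, including $E$, have total probability at most $1/4$. Then repeatedly resampling the variables of an occurring bad event reaches an outcome with no bad event, after at most $4\sum_E\Pr(E)$ resamplings in expectation.

*Proof.* **Step 1: a minimum cost flow.** Let $h=\tau/(4\Delta)$. We maintain a partition of $G'$ into connected sets called *nodes*, initially single vertices. Node $v$ has *mass* $m(v)=h|v|$. A node containing a port is a *sink*. Initially there is an arc from each non-sink to each adjacent node.

Given a nonnegative flow on the arcs, the *load* $\ell(v)$ is $m(v)$ plus the flow into $v$. The flow is *feasible* if all loads are at most 1 and every non-sink sends out exactly its load.

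A feasible flow exists. By the max-flow min-cut theorem and $\Psi(A)\ge\tau/2$, all vertices of $R$ can simultaneously send $\tau/2$ to $A$ within the capacities $W$. At most $\Delta$ leaves any vertex or enters any port. Dividing this flow by $2\Delta$ makes it feasible.

Minimizing $\sum_v\ell(v)$ is a minimum cost flow problem. Each node $v$ is split into $v^-$, which has supply $m(v)$, and $v^+$. These are joined by an arc of capacity 1 and cost 1. Each arc $(u,v)$ becomes an uncapacitated arc $(u^+,v^-)$ of cost 0, and sinks drain freely. Take an optimal extreme point and delete the arcs with no flow. Two standard facts apply.

* By complementary slackness there are heights $H(v)$, namely the potentials of the $v^-$, such that all out-neighbors of a non-sink $u$ have the same height. This height is at most $H(u)-1$, with equality if $\ell(u)<1$. In particular the remaining arcs are acyclic.
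* At an extreme point, the arcs whose flow is strictly between its bounds contain no undirected cycle. So the arcs $(u^+,v^-)$, together with the arcs $(u^-,u^+)$ of non-sinks with $\ell(u)<1$, form a forest $J$. Its vertices are all the $v^-$ and the $u^+$ of non-sinks.

If some $u$ has only one out-neighbor $v$, merge $u$ into $v$ and combine parallel arcs. The merged node has load $\ell(v)$, so the flow stays feasible. Solve the problem again and repeat. At the end both facts hold, and every non-sink has at least two out-neighbors.

**Step 2: groups of mass at most 2.** Call $u^+$ *plain* if it has degree 2 in $J$. In that case $u$ has exactly two out-neighbors and $\ell(u)=1$. Deleting the other vertices $u^+$ breaks $J$ into trees, which we call *pieces*.

A piece with $p$ plain vertices has $p+1$ vertices $v^-$, all of the same height. These receive at least $p$ units of flow in total, and each receives at most $1-m(v)$. So their total mass is at most 1.

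Root each tree of $J$ at some $v^-$. We give each non-sink $u$ a pair of nodes $e_u$. If $u^+$ is plain, $e_u$ corresponds to its two neighbors in $J$. Otherwise $e_u$ corresponds to any two of its children. The pairs $e_u$ are the edges of a forest on the nodes, and we call its trees *groups*. A piece has at most one parent in $J$, so a group is either one piece or two pieces joined by one pair. Therefore:

(a) Each group has mass at most 2, and heights within it differ by at most 1.

(b) Each member of $e_u$ other than $u$ is adjacent to $u$ and has height at most $H(u)-1$.

Suppose some $u$ belongs to the group containing the edge $e_u$. Removing $e_u$ splits this tree in two. Let $v$ be the endpoint of $e_u$ in the part not containing $u$. Discard $e_u$ and merge $u$ into $v$, keeping the height of $v$ and its pair $e_v$ if it has one. The group is again a tree of the same mass, and (a) and (b) still hold. Repeat until there is no such $u$.

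Call $v_0,\dots,v_t$ a *descent* if $v_j\in e_{v_{j-1}}$ for each $j\ge1$. By (a) and (b), two nodes of a descent in the same group would have to be consecutive, and we have just excluded this. So the nodes of a descent lie in distinct groups.

**Step 3: a random forest.** Give each node $v$ an independent exponential clock of rate $m(v)$. A node alone in its group gets no parent. For any other $v$, follow the tree of its group from $v$ toward the earliest node other than $v$. If the first edge used is $e_u$, make $u$ the parent of $v$.

In each group, the nodes other than the earliest use every edge exactly once, and the earliest node uses one edge a second time. So every non-sink has one or two children. Call it a *fork* if it has two. By (b) the parent relation is acyclic.

Join each non-sink which is not a fork to its only child, and let the resulting chains be the blocks. Each block is a descent ending in a fork or a sink. No merge combined two ports, so properties 1 and 2 hold. It remains to bound the size of the blocks.

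Define the *heir* of $u$ to be its only child or, if $u$ is a fork, its earlier child. Let $Z(u,v)$ be the probability that $v$ is the heir of $u$. A node has at most one heir and at most one parent, so all row and column sums of $Z$ are at most 1.

Let $q\ge Z(u,v)$ be the probability that $u$ is the parent of $v$. The parent of $v$ depends only on which of the other clocks in its group is earliest. For exponential clocks this is independent of the time at which that clock rings. So, given its parent, $v$ is earliest in its group with probability $m(v)$ divided by the mass of the group, which is at least $m(v)/2$. When this happens the parent is a fork with heir $v$. Hence

$$\Pr(v\text{ is the only child of }u)\le Z(u,v)-q\,m(v)/2\le e^{-m(v)/2}Z(u,v).$$

Fix $M\ge1$ and let $s=\lceil M/h\rceil$. For each descent with $t\le s$ and $\sum_{j\ge1}m(v_j)\ge M$, declare it a bad event that every $v_j$ is the only child of $v_{j-1}$. This event depends on the $t$ distinct groups of $v_1,\dots,v_t$, so its probability is at most

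$$e^{-M/2}\prod_{j=1}^tZ(v_{j-1},v_j).$$

Fix $t$, $j$ and the node $v_j$. Then the products sum to at most 1, using row sums after position $j$ and column sums before it. A group has at most $2/h$ nodes, so the bad events depending on it have total probability at most $\eta=(2/h)s^2e^{-M/2}$.

Taking $M$ to be a large constant times $\log(1/h)$ gives $s\eta\le1/4$. The local lemma then applies with one variable per group, namely the identity and order of its first two nodes. The expected number of resamplings is at most the number of groups, and an occurring bad event is found by scanning the blocks.

When no bad event occurs, each block has mass below $M$ apart from its first node. So it has at most $N=(M+2)/h$ vertices. $\square$

## 4 Bounded Degree Algorithm

We now assign the blocks to cores. In a binary forest it is easy to send flow to the leaves by halving it at every block, but this mixes the clusters. We use the pigeonhole principle to find a place to halve the flow within a single cluster once every $O(\log k)$ levels.

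This costs a factor $\log k$, and the cores have already cost another. To make the two losses add rather than multiply, we also spread the flow evenly along the boundary of each core. Figure 1 summarizes the method.

```
FindCores(τ)                            Cluster(τ)
  A ← ∅                                   cores ← FindCores(τ)
  while Ψ(A) < τ/2                        contract the rest into blocks
    B ← minimizer of Ψ(A)                 bundle the ports along each core
    split and trim B recursively          assign the blocks to the cores
      until a set B' is certified         return the clusters
    make B' a core, A ← A ∪ B'
  return the cores
```

Figure 1: Left: Finding the cores. Right: Extending them to a partition.

**Lemma 4.** *Take the forest of Lemma 3. Suppose the ports are divided into bundles, each consisting of at most $D$ ports leading to the same core. In polynomial time we can extend the cores to a partition with the following property. All vertices of $R$ can simultaneously send one unit of flow to their cores, each inside its own cluster, with at most $8DN$ on any edge and at most $14DN$ through the ports of any bundle.*

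*Proof.* Call a block an *anchor* if its depth is a multiple of $2D$ and it has a descendant $2D$ levels below it. Cutting the forest just above every anchor divides it into *zones*. The *exits* of a zone are the anchors whose parents lie in it. By the definition of an anchor, exits are exactly $2D$ levels below the root of the zone, and the blocks of the zone are fewer than $4D$ levels below it.

**Trunks.** In each zone rooted at an anchor we choose a *trunk*. This is a subtree of at most $4D$ blocks which contains the root and is assigned to a single core.

Consider first the anchored zones with at least $D$ ports. Any $t$ of them meet at least $t$ bundles. By Hall's theorem we can choose one port in each of these zones so that no two chosen ports share a bundle. The trunk is the path from the root to the chosen port, and it is assigned to that port's core.

Now consider an anchored zone with fewer than $D$ ports. It has an exit, since a full binary tree of height at least $2D$ has more than $D$ leaves. Give weight $2^{-d}$ to a leaf or exit $d$ levels below the root. These weights sum to 1, so the leaves contribute less than 1. After equal terms are repeatedly combined, their contribution is a sum of fewer than $D$ distinct powers of two, each at most $1/2$. It is therefore at most $1-2^{-D}$, and the zone has at least $2^{2D}2^{-D}>k$ exits.

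Process these zones from the bottom up. When a zone is reached its exits have been assigned, and two of them belong to the same core. The trunk is the union of the paths from the root to the parents of these two exits, and it is assigned to that core.

**Other blocks.** Each block outside the trunks is given a *destination*, which is a port or an exit of its zone, and is assigned to the core of its destination. A leaf takes its own port. Any other block takes the destination of one of its two children, where an exit counts as its own destination. We say the chosen destination *wins* and the other *loses*.

We make these choices in at most $4D$ rounds, in decreasing order of depth within the zone, treating all zones at once. In each round, form a multigraph whose vertices are the bundles and the exits. Each block of the round contributes an edge between its two candidates, with a port represented by its bundle. Every multigraph has an orientation in which indegree and outdegree differ by at most 1 at each vertex. Take such an orientation and let the head of each edge win.

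In each round a bundle wins at most once more than it loses. A port loses at most once overall, so a bundle wins at most $D+4D$ times. Counting leaves as well, at most $6D$ blocks have their destination in any one bundle. The blocks with a common destination form a path, which has at most $2D$ blocks if the destination is an exit.

**Flow.** The trunks and these paths are disjoint connected subgraphs of $G'$. Each routes flow along a spanning tree. A path sends its flow to its destination. A trunk collects its own flow and whatever enters its root. It sends the total to its chosen port, or in equal halves to its two chosen exits. No flow leaves its cluster.

By induction from the top, at most $4DN$ enters any anchor and at most $8DN$ passes through any trunk. This bounds the flow on every edge. A bundle receives at most $8DN$ from a trunk and at most $6DN$ from paths. $\square$

**Theorem 2.** *Let $0<\tau\le\rho$. In expected polynomial time, using the cut routine, we can find a partition into at most $k$ clusters with*

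$$\phi\ge\frac{\tau}{C\beta\,\Delta\log(2\Delta/\tau)\log 2k},$$

*where $C$ is an absolute constant. In particular, taking $\beta=1$ and $\tau=\rho$,*

$$\Phi_k\ge\frac{\rho}{C\,\Delta\log(2\Delta/\rho)\log 2k}.$$

*Proof.* Find cores with Lemma 2. By (1) each core is connected. Walk around a spanning tree of the core, crossing each tree edge twice. List the ports leading to the core in the order in which their endpoints in the core are first visited. Cut this list into consecutive bundles of $D$ ports, of which the last may be short. Apply Lemmas 3 and 4.

Take a cut of weight $c$ in the cluster containing $A_l$. Since weights are at least 1, it has at most $c$ edges. Let $T$ be a side containing at most half of $A_l$, and let $T_1=T\cap A_l$.

We count the bundles with an endpoint in $T_1$. There are none if $T_1$ is empty. Otherwise $c\ge1$, and there are three kinds.

* At most $2c$ bundles have endpoints on both sides of the cut, since each accounts for a different step of the walk across the cut.
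* At most $\Gamma(T_1,V\setminus A_l)/D\le5\beta c$ full bundles have all their endpoints in $T_1$, by (1).
* At most one bundle is short.

The total is at most $8\beta c$.

The flow sent by $T\setminus A_l$ either crosses the cut or arrives in $T_1$ through one of these bundles. So

$$|T\setminus A_l|\le8DN\cdot c+14DN\cdot8\beta c\le120\beta DNc.$$

By (1) we also have $|T_1|\le4\beta Dc/\tau\le4\beta DNc$, because $N\ge1/h\ge1/\tau$. Thus $\phi\ge1/(124\beta DN)$. $\square$

**Corollary 1.** *For any weighted graph and any $k$, we can find in expected polynomial time a partition into at most $k$ clusters with*

$$\phi\ \ge\ \frac{\rho}{O(\min(k,\Delta)\log^{5/2}n)}\ \ge\ \frac{\Phi_k}{O(\min(k,\Delta)\log^{5/2}n)}.$$

*Proof.* Use $\beta=O(\sqrt{\log n})$. Apply Theorem 1 if $k\le\Delta$. Otherwise apply Theorem 2, noting that $\log(2\Delta/\rho)=O(\log n)$ in this case.

We do not need to know $\rho$. The assumption $\tau\le\rho$ serves only to ensure that the procedure of Lemma 2 always certifies a set and stops with at most $k$ cores. Try $\tau=\Delta,\Delta/2,\Delta/4,\dots$ until it does. The first successful value is at least $\rho/2$. $\square$

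There is also a polynomial time guarantee which does not involve $n$. By Cheeger's inequality, spectral partitioning finds a cut of $B$ with normalized value $O(\sqrt{\Delta\phi(B)})$. It is therefore a cut routine with $\beta=O(\Delta/\delta)=O(\Delta D/\tau)$, and Theorem 2 gives

$$\phi=\Omega\left(\frac{(\rho/\Delta)^2}{\log(2\Delta/\rho)\log^22k}\right).$$

We now return to label selection.

**Corollary 2.** *Take a partition attaining the second bound of Theorem 2. Request one uniformly random label from each cluster and copy it to the cluster. Then for every $y$ the prediction $\hat y$ satisfies*

$$\mathbb E\|y-\hat y\|^2\le\frac{C\,\Delta\log(2\Delta/\rho)\log 2k}{\rho}\sum_{i,j}W_{i,j}|y_i-y_j|.$$

*Proof.* A cluster whose classes have sizes $a$ and $b$ contributes $2ab/(a+b)\le2\min(a,b)$ expected errors. The weight between its classes is at least $\phi\min(a,b)$, and the sum counts this weight twice. $\square$

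The other two bounds of Guillory and Bilmes have coefficients $1/\Psi(L)$ and $1/\alpha$, where $L$ is the labeled set and $\alpha\le\Psi(L)$ is a covering parameter. By Lemma 1 both coefficients are at least $1/\rho$. So on bounded degree graphs, clustering matches both bounds in expectation up to logarithmic factors, even when $L$ is chosen optimally. The converse fails: on a bounded degree expander $\Phi_k=\Omega(1)$, while $\Psi(L)\le\Delta k/(n-k)$ for every $L$ of size at most $k$.

## 5 Lower Bounds

We first show that the factor $\Delta\log k$ in Theorem 2 is necessary.

**Theorem 3.** *For all integers $b,d\ge1$ and $k=b2^d$, there is a graph with $\Delta=3b+1$, $\rho=\Omega(\Delta)$ and $\Phi_k\le1/(d+1)$.*

*Proof.* Take a complete binary tree of height $d$ and $k$ disjoint cubic expanders, each with at least $k(d+1)$ vertices. Give all these edges weight $b$. Attach each expander to a leaf of the tree by one edge of weight 1, with $b$ expanders per leaf.

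Among any $k+1$ disjoint sets, some set $T$ contains at most half of each expander. Let $T_0$ be its part in the tree and $T_1$ the rest. Expansion gives $|T_1|=O(\Gamma(T)/b)$. Every tree vertex can send $b/2$ units out of the tree within the capacities, by splitting flow evenly on the way down. So

$$b|T_0|/2\le\Gamma(T_0)\le\Gamma(T)+|T_1|.$$

Together these give $\Gamma(T)=\Omega(b|T|)$, so $\rho=\Omega(\Delta)$.

Suppose a partition into at most $k$ clusters has $\phi>1/(d+1)$. Each expander has at least $d+1$ of its vertices in one cluster. That cluster has at most $d$ vertices outside the expander, because the expander is attached by a single unit edge. These $k$ clusters are therefore distinct, and there are no others. One of them contains the root. Since it is connected, it contains $d+1$ tree vertices, a contradiction. $\square$

For $k\ge b^2$ we have $d\ge\frac12\log_2k$, so these graphs match Theorem 2 up to a constant. For $b=1$ they are unweighted and have degree 4.

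This example limits what can be proved by comparing with $\rho$. We next show that no other efficient method can remove the factor $\min(k,\Delta)$ from Corollary 1.

**Theorem 4.** *Fix $0<\epsilon<1$. On unweighted graphs, the following tasks are NP-hard.*

1. *For any fixed $k\ge2$, finding a partition with $\phi\ge\Phi_k/(k-\epsilon)$, even if it may use $n^{1-\epsilon}$ clusters.*
2. *With $k$ part of the input, finding a partition into at most $k$ clusters with $\phi\ge\Phi_k/\Delta^{1-\epsilon}$.*

*Proof.* Take a 3SAT formula with $p$ variables and $p'$ clauses, and let $\sigma=9p+13p'$. We use integer parameters $k\ge2$, $t\ge1$ and $a\ge\sigma$, and we set $m=ka$. To *link* two vertices means to add $3m$ new vertices adjacent to both.

Create hubs $z_0,\dots,z_{k-1}$, each with $4tm$ pendant leaves. Then create $t$ copies of the following structure, all sharing the hubs. A copy has a vertex $u$ which is adjacent to $z_0$ and has $m-1$ pendant leaves. For each $j=1,\dots,k-1$ the copy also has a *gadget* consisting of:

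* a vertex $s$ adjacent to $u$;
* one layer per variable, holding its two literals, with all edges between consecutive layers, from $s$ to the first layer, and from the last layer to $z_0$;
* a link from each literal to $z_j$;
* for each clause, a vertex with $3m$ pendant leaves and a link to each of its literals.

A gadget has at most $\sigma m$ vertices. So $n=O(tk\sigma m)$ and $\Delta=O(t\sigma m)$.

Suppose the formula has a satisfying assignment. Let cluster 0 contain $z_0$, every $u$, their leaves, every $s$, and all false literals. Let cluster $j$ contain $z_j$, its leaves, and the rest of every gadget $j$. We route one unit from each vertex to its hub.

In cluster 0 each $u$ has $k$ edge disjoint routes to $z_0$, so no edge needs to carry more than $a+p+1$. In cluster $j$, each clause vertex collects from its leaves and links and forwards the total to a true literal, which forwards it to $z_j$. The vertices of links to $z_j$ send to $z_j$ directly. Spreading flow evenly over each link puts at most $\sigma/3+1\le a$ on any edge. In any cut of a cluster, the side without the hub sends all its flow across. Hence

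$$\Phi_k\ge\frac1{a+p+1}.$$

Conversely, take any partition into at most $k+t-1$ clusters with $\phi>1/m$. We read off a satisfying assignment from it.

All clusters are connected, so a pendant leaf separated from its neighbor is a cluster by itself. Since $k+t-1\le tm$, every hub keeps at least $3tm$ leaves. For $j\ge1$, only $3t$ edges leave the set consisting of $z_j$, its leaves and its gadgets. A cluster with two hubs would therefore have $\phi\le1/m$, so the hubs lie in distinct clusters $S_0,\dots,S_{k-1}$.

At most $t-1$ other clusters remain, so some copy contains no entire cluster. Work in this copy. Each of its vertices lies in some $S_i$, and each of its leaves stays with its neighbor.

If a clause vertex of gadget $j$ were in $S_i$ with $i\ne j$, then at most three edges of $S_i$ would join its part in the gadget to the rest. Both parts have at least $3m$ vertices, so this is impossible. Thus all clause vertices of gadget $j$ are in $S_j$. By connectivity, $S_j$ contains a literal of every clause in that gadget.

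Suppose that for every $j\ge1$, the cluster $S_j$ contains a whole layer of gadget $j$. Let $u\in S_i$. A path in $S_i$ which enters a gadget $j\ne i$ from $u$ cannot get through it, since it must avoid $z_j$, the clause vertices and that layer. So every path in $S_i$ from $u$ to $z_i$ starts with the same edge: the edge to $z_0$ if $i=0$, and the edge into gadget $i$ otherwise. This edge is a bridge of $S_i$ with at least $m$ vertices on each side, contradicting $\phi>1/m$.

Hence, in some gadget $j$, the literals in $S_j$ are consistent and satisfy every clause. We can find this gadget by inspection.

It follows that any approximation ratio below $ka/(a+p+1)$, using at most $k+t-1$ clusters, solves 3SAT. For part 1, take $a=\lceil k\sigma/\epsilon\rceil$, which makes this threshold larger than $k-\epsilon$. Let $t$ be a large enough polynomial in $\sigma$ that $t\ge n^{1-\epsilon}$. For part 2, take $t=1$ and $a=\sigma$, so the threshold exceeds $k/2$ and $\Delta=O(k\sigma^2)$. Let $k$ be a large enough polynomial in $\sigma$ that $k/2\ge\Delta^{1-\epsilon}$. $\square$

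In the instances for part 2 we have $k\le\Delta$ and $\log n=O(\log k)$. So a ratio of $\min(k,\Delta)^{1-\epsilon}\operatorname{polylog}n$ is also ruled out unless P = NP.

## 6 Related Work

Later work on the objectives of Guillory and Bilmes [2009] has concentrated on $\Psi$. Cesa-Bianchi et al. [2010] treat trees. Guillory and Bilmes [2011] and Cohen-Addad et al. [2025] give algorithms which exceed the label budget, and John et al. [2026] give an $\tilde O(\log^{1.5}n)$ approximation within the budget. These methods select labeled sets and give no guarantee for $\phi$.

The closest result to ours is that of Oveis Gharan and Trevisan [2014]. They use conductance, which on bounded degree graphs agrees with our ratios up to constants. In our notation, they show that there is a partition into at most $k$ parts of inner conductance $\Omega(\rho/k^2)$. This improves to $\Omega(\rho/k)$ when the Cheeger constants of orders $k$ and $k+1$ differ by a constant factor. In polynomial time they obtain $\Omega(\lambda_{k+1}^2/k^4)$ or $\Omega(\lambda_{k+1}/(k^2\sqrt{\log n}))$, where $\lambda_{k+1}$ is an eigenvalue of the normalized Laplacian. Sun et al. [2026] give faster algorithms in this setting, and Vigolo [2020] gives a short proof of a related existence statement.

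The plan of finding cores and then extending them comes from Oveis Gharan and Trevisan. They also bound the weight leaving each cluster, which we do not, since it plays no role in the prediction bound. Recursive splitting along sparse cuts is standard in expander decomposition [Kannan et al., 2004], where one controls the weight between clusters instead of their number.

Lemma 3 is a finite, quantitative relative of the theorem of Benjamini and Schramm [1997] that a graph with positive Cheeger constant contains a tree with positive Cheeger constant. Its contraction step comes from work on confluent flows [Chen et al., 2007]. The congestion bound in that work is logarithmic in the number of sinks, which here would be the number of ports rather than $k$. The groups of mass 2 are close to the reduction of gammoids to partition matroids by Bérczi et al. [2021]. Benjamini et al. [2022] use the local lemma to remove short cycles while preserving expansion.

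Bundling along a spanning tree is the grouping technique of Chekuri et al. [2005]. The layered gadget in Theorem 4 follows hardness proofs for finding two disjoint connected subgraphs [van 't Hof et al., 2009].

## References

S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 2009.

I. Benjamini and O. Schramm. Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant. *Geometric and Functional Analysis*, 1997.

I. Benjamini, M. Fraczyk, and G. Kun. Expander spanning subgraphs with large girth. *Israel Journal of Mathematics*, 2022.

K. Bérczi, T. Schwarcz, and Y. Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM Journal on Discrete Mathematics*, 2021.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Active learning on trees and graphs. In *COLT*, 2010.

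C. Chekuri, S. Khanna, and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. In *STOC*, 2005.

J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 2007.

V. Cohen-Addad, S. Lattanzi, and S. Meierhans. Algorithms and hardness for active learning on graphs. In *ICML*, 2025.

A. Guillory and J. Bilmes. Label selection on graphs. In *NIPS*, 2009.

A. Guillory and J. Bilmes. Active semi-supervised learning using submodular functions. In *UAI*, 2011.

J. John, S. Meierhans, and M. Probst Gutenberg. An approximation algorithm for graph label selection. In *ICML*, 2026.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 2004.

R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 2010.

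S. Oveis Gharan and L. Trevisan. Partitioning into expanders. In *SODA*, 2014.

H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.

P. van 't Hof, D. Paulusma, and G. Woeginger. Partitioning graphs into connected parts. *Theoretical Computer Science*, 2009.

F. Vigolo. Remarks on partitions into expanders. arXiv:2001.01522, 2020.
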